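# On Approximate Second-Order Points of Squared-Variable Formulations

Claude

*Autonomous unpublished manuscript*

**Abstract.** An inequality constraint becomes an equation when the square of a new variable is subtracted from it. Ding and Wright proved that an approximate second-order point of the resulting problem yields an approximate second-order point of the original one, provided that the nearly active constraints have linearly independent gradients. We give a simpler proof, with the same hypotheses and the same orders of error. Eliminating the slack direction turns the second-order hypothesis into semidefiniteness of a matrix familiar from interior-point methods. One estimate then gives an inequality from which both the curvature condition and the sign condition on the multipliers can be read off.

**Key words.** Inequality-constrained optimization, squared-slack variables, approximate second-order conditions

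## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ be twice continuously differentiable, and consider the problem

$$\min_x\ f(x)\quad\text{s.t.}\quad c(x)\ge 0 \tag{NLP}$$

together with its squared-slack version

$$\min_{x,v}\ f(x)\quad\text{s.t.}\quad c(x)-v\odot v=0. \tag{SSV}$$

The first-order conditions for (SSV) put no sign restriction on the multipliers. To return to (NLP), one has to recover the signs from second-order information.

Bertsekas [2, Section 3.3.2] does this for exact second-order necessary conditions, and Fukuda and Fukushima [6] treat sufficient conditions. Li, McKenzie, and Yin [8] study squared variables on the simplex, while Levin, Kileel, and Boumal [7] consider general smooth parametrizations.

Ding and Wright [3, Theorem 3.6] prove the quantitative statement needed in complexity analysis, in which every condition holds only up to a tolerance. Their later paper [4] extends the exact correspondence to semidefinite constraints. Usami, Tsuboi, and Hara [9] obtain quantitative bounds for one particular parametrization with a strongly convex objective. We know of no proof of the general theorem other than the one in [3].

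### Motivation, Outline, Contributions

The theorem of [3] has two substantial conclusions: a lower bound on the multipliers and a lower bound on the curvature. The original proof treats them separately. For the multipliers, it partitions the Jacobian of (SSV), constructs a three-block tangent direction, and controls its last block through ratios of slacks. For the curvature, it constructs another tangent direction and estimates the inactive constraints a second time.

We instead eliminate the slack direction for *every* nonzero slack, active or not, before making any estimate (Section 2.1). Each constraint then contributes one scalar weight, and the inactive weights are bounded once. This leaves a single inequality on a subspace of $\mathbb R^n$ (Section 2.2). A vector orthogonal to all the active gradients gives the curvature bound, and a vector orthogonal to all but one gives the multiplier bound. The block construction, the slack ratios, and the second estimate are no longer needed. The exact equivalence [3, Theorem 3.3], which has a separate proof in [3], follows from the same elimination.

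Several ingredients are borrowed. The first-order estimates, the vectors $u_i$, and the coefficients $a_i$ below come from [3]. Solving the tangent equations for the inactive slacks is part of the argument in [2, 3], and [4] has a matrix version at exact stationary points. The matrix that we obtain has the form of the condensed primal-dual matrix of interior-point methods [5]; a related link for linear programming appears in [3, Section 4.2]. An inequality of the shape (2.6), with nonnegative weights, occurs in the sequential optimality condition of Andreani, Haeser, Ramos, and Silva [1]. Our contribution is to derive both conclusions from one such inequality with signed weights. The proofs below do not rely on any cited result.

### Notation

The symbol $\odot$ is the componentwise product, and $\|\cdot\|$ is the Euclidean or spectral norm. Following [3], "2N" stands for "second-order necessary," and $\mathcal L_o(x,s)=f(x)-s^Tc(x)$. At the point under discussion, we write

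$$c=c(x),\qquad g_i=\nabla c_i(x),\qquad H=\nabla^2_{xx}\mathcal L_o(x,s),$$

and $J$ is the matrix with rows $g_i^T$.

## 2. Properties of the SSV reformulation

Section 2.1 recalls the definitions and puts the second-order condition for (SSV) in condensed form. Section 2.2 states and proves the theorem.

### 2.1. 2N conditions and their condensed form

The next two definitions are [3, Definitions 3.4 and 3.5].

**Definition 2.1** (Approximate 2N point for (NLP)). Call the indices in $\mathcal A_\zeta=\{i\mid c_i\le\zeta\}$ *active*. The pair $(x,s)$ is an *$(\epsilon_{\rm foc},\epsilon_{\rm pf},\epsilon_{\rm cs},\epsilon_{\rm pd},\epsilon_{\rm soc},\zeta)$-approximate 2N point* for (NLP) if

$$\|\nabla_x\mathcal L_o(x,s)\|\le\epsilon_{\rm foc}, \tag{2.1a}$$

$$c_i\ge-\epsilon_{\rm pf}\quad\text{for all } i, \tag{2.1b}$$

$$\|s\odot c\|\le\epsilon_{\rm cs}, \tag{2.1c}$$

$$s_i+a_ic_i\ge-\epsilon_{\rm pd}\quad\text{for all } i, \tag{2.1d}$$

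$$w^THw\ge-\epsilon_{\rm soc}\|w\|^2\quad\text{whenever } g_i^Tw=0\text{ for all } i\in\mathcal A_\zeta. \tag{2.1e}$$

The coefficients $a_i\ge0$ may depend on $x$ and $s$, but not on the five tolerances $\epsilon_{\rm foc},\dots,\epsilon_{\rm soc}$.

**Definition 2.2** (Approximate 2N point for (SSV)). The triple $(x,v,s)$ is an *$(\epsilon_1,\epsilon_2,\epsilon_3)$-approximate 2N point* for (SSV) if

$$\|(\nabla_x\mathcal L_o(x,s),\ 2s\odot v)\|\le\epsilon_1, \tag{2.2a}$$

$$\|c-v\odot v\|\le\epsilon_2, \tag{2.2b}$$

$$w^THw+2\sum_{i=1}^m s_iz_i^2\ge-\epsilon_3\big(\|w\|^2+\|z\|^2\big)\quad\text{whenever } Jw=2v\odot z. \tag{2.2c}$$

To eliminate $z$ from (2.2c), define

$$W=\{w\mid g_i^Tw=0\text{ whenever } v_i=0\},\qquad
d_i=\begin{cases}\dfrac{2s_i+\epsilon_3}{4v_i^2}, & v_i\ne0,\\[2mm] 0,& v_i=0.\end{cases}$$

**Lemma 2.3.** *Condition (2.2c) holds if and only if $2s_i+\epsilon_3\ge0$ whenever $v_i=0$, and*

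$$w^THw+\epsilon_3\|w\|^2+\sum_{i=1}^m d_i\,(g_i^Tw)^2\ge0\quad\text{for all } w\in W. \tag{2.3}$$

*Proof.* The equation $Jw=2v\odot z$ says that $w\in W$ and that $z_i=g_i^Tw/(2v_i)$ whenever $v_i\neq0$. The other $z_i$ are free. After this substitution, the left side of (2.2c) minus its right side equals the left side of (2.3) plus $\sum_{i:\,v_i=0}(2s_i+\epsilon_3)z_i^2$. These two quadratic forms have separate variables, so their sum is nonnegative exactly when both are. ∎

The exact correspondence [3, Theorem 3.3] is the case of zero tolerances. Indeed, if $c=v\odot v$, then $s\odot v=0$ is equivalent to $s\odot c=0$, and it forces every $d_i$ to vanish. The lemma then says that (2.2c) holds if and only if $s\ge0$ and $H$ is positive semidefinite on $W$. Together with stationarity, feasibility, and complementarity, these are the weak 2N conditions for (NLP).

### 2.2. Approximate 2N conditions

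**Theorem 2.4** (Ding and Wright [3, Theorem 3.6]). *Let $(x,v,s)$ be an $(\epsilon_1,\epsilon_2,\epsilon_3)$-approximate 2N point for (SSV), where $\epsilon_1,\epsilon_2,\epsilon_3\in(0,1]$. Let $\zeta\ge2\epsilon_2$, and assume that $J_{\mathcal A_\zeta}=[g_i^T]_{i\in\mathcal A_\zeta}$ has full row rank. Then $(x,s)$ satisfies Definition 2.1 with positive tolerances*

$$\begin{gathered}
\epsilon_{\rm foc}=\epsilon_1,\qquad \epsilon_{\rm pf}=\epsilon_2,\qquad \epsilon_{\rm cs}=O(\epsilon_1+\epsilon_2),\\
\epsilon_{\rm pd}=O\Big(\frac{\epsilon_1}{\zeta^{1/2}}+\epsilon_2+\epsilon_3\Big),\qquad
\epsilon_{\rm soc}=O\Big(\epsilon_3+\frac{\epsilon_3}{\zeta}+\frac{\epsilon_1}{\zeta^{3/2}}\Big).
\end{gathered}\tag{2.4}$$

*The implied constants depend only on $c$, $J$, $s$, and $H$.*

In particular, for fixed $\zeta$ and $\epsilon_1=\epsilon_2=\epsilon_3=\epsilon$, all five tolerances are $O(\epsilon)$. This is [3, Corollary 3.7].

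We prove the theorem with explicit constants. Let $u_i$, $i\in\mathcal A_\zeta$, be the columns of the pseudoinverse of $J_{\mathcal A_\zeta}$. Thus $g_i^Tu_i=1$, and $u_i$ is orthogonal to the other active gradients. As in [3], take $a_i=2\max\{0,u_i^THu_i\}$ for active $i$, and $a_i=0$ otherwise. Put

$$\kappa=\max_{i\in\mathcal A_\zeta}\|u_i\|,\qquad \gamma=\|c\|_\infty+1,\qquad \theta=\epsilon_3+\epsilon_1\sqrt{2/\zeta},$$

with $\kappa=0$ if no index is active. The following values have the orders required in (2.4):

$$\begin{gathered}
\epsilon_{\rm cs}=\tfrac12\sqrt\gamma\,\epsilon_1+\|s\|_\infty\epsilon_2,\qquad
\epsilon_{\rm soc}=\epsilon_3+\frac{\|J\|^2\theta}{2\zeta},\\
\epsilon_{\rm pd}=\tfrac12\theta+2\kappa^2\big(\|H\|\epsilon_2+\gamma\epsilon_3+\|J\|^2\theta\big).
\end{gathered}\tag{2.5}$$

*Proof of Theorem 2.4.*

*First-order conditions (2.1a)–(2.1c).* Condition (2.1a) is contained in (2.2a). By (2.2b), $|c_i-v_i^2|\le\epsilon_2$ for all $i$, which gives (2.1b) and $v_i^2\le\gamma$. Then (2.1c) follows from $s\odot c=(s\odot v)\odot v+s\odot(c-v\odot v)$.

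*Inactive constraints.* If $j\notin\mathcal A_\zeta$, then $v_j^2\ge\zeta-\epsilon_2\ge\zeta/2>0$. In particular, only active gradients enter the definition of $W$. Since $2|s_jv_j|\le\epsilon_1$, we also have $2|s_j|+\epsilon_3\le\theta$. This proves (2.1d) for $j$, and it shows that $d_j\le\theta/(2\zeta)$. The inactive terms in (2.3) therefore add up to at most $\theta\|J\|^2\|w\|^2/(2\zeta)$, so

$$w^THw+\epsilon_{\rm soc}\|w\|^2+\sum_{i\in\mathcal A_\zeta}d_i\,(g_i^Tw)^2\ge0\quad\text{for all } w\in W. \tag{2.6}$$

*Curvature (2.1e).* If $w$ is orthogonal to all the active gradients, then $w\in W$ and the sum in (2.6) vanishes.

*Primal-dual feasibility (2.1d).* Let $i$ be active. If $v_i\ne0$, then $u_i\in W$, and at $w=u_i$ the sum in (2.6) equals $d_i$. Multiplying by $2v_i^2$ gives

$$s_i+\tfrac12\epsilon_3+a_iv_i^2+2\kappa^2\epsilon_{\rm soc}v_i^2\ge0.$$

If $v_i=0$, this inequality holds by Lemma 2.3. Now $v_i^2\le c_i+\epsilon_2\le\min\{\gamma,2\zeta\}$, so

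$$a_iv_i^2\le a_ic_i+2\kappa^2\|H\|\epsilon_2,\qquad \epsilon_{\rm soc}v_i^2\le\gamma\epsilon_3+\|J\|^2\theta.$$

Substituting these bounds and $\epsilon_3\le\theta$ yields $s_i+a_ic_i+\epsilon_{\rm pd}\ge0$. ∎

*Remark 2.1.* The condensed form explains the term $a_ic_i$ in (2.1d). When $v_i^2=c_i>0$ and $\epsilon_3=0$, we have $d_i=s_i/(2c_i)$, which is half the usual primal-dual interior-point weight. Condition (2.1d) is a lower bound on this weight with the denominator cleared.

*Remark 2.2.* The rank hypothesis is needed only for (2.1d), and there it cannot be dropped. Take $n=1$, $f(x)=x$, and $c(x)=(x,x)$, with $x=0$, $s=(-1,2)$, and $v=(t,t)$ for $t>0$. Here $H=0$ and $d_1+d_2>0$. By Lemma 2.3, Definition 2.2 holds with tolerances that tend to zero with $t$. Yet $s_1+a_1c_1=-1$ for every $a_1$.

*Remark 2.3.* The proof also gives the extension to equality constraints mentioned in [3]. Assume that their gradients, together with the active ones, are linearly independent. Include these constraints in the Lagrangian, and require the vectors in $W$ and the $u_i$ to be orthogonal to their gradients. The argument is then unchanged.

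## 3. Conclusions

Apart from a sign condition at zero slacks, the second-order condition for (SSV) says that $H+\epsilon_3I+J^T\operatorname{diag}(d)J$ is positive semidefinite on $W$. The theorem of Ding and Wright follows from an upper bound on the inactive weights $d_j$. The curvature bound and the multiplier bound are two evaluations of the resulting inequality (2.6).
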